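\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cV{\mathcal{V}}
\def\hq{\hat{q}}
\def\Ex{\mathbb{E}}
\def\st{\mathfrak{s}}
\DeclareMathOperator{\cert}{cert}

\title{The Price of Valid Outputs for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In validity-constrained distribution learning, a learner uses valid training examples and validity queries to build a generative model with excess loss at most $\epsilon_1$ and invalid mass at most $\epsilon_2$. We determine the cost of the validity constraint, up to logarithmic factors, for every VC class of valid regions. The learner may be improper and may query anywhere. Only three behaviors occur. Either perfect validity needs no queries, or it needs only $O(\log(1/\epsilon_1))$ queries, or every learner with $n$ samples and $m$ queries has $\epsilon_1 n+m=\Omega(1/\epsilon_2)$. Boxes, polyhedra and balls are examples of the three cases. The main step is a gap theorem: a learner that beats the last bound at a single accuracy can be converted into one that never produces an invalid output. This also characterizes learnability in Valiant's original model over arbitrary domains, which recent work left open. Finally, we show that a VC class never requires queries once there are enough samples, and we find the required number of samples for every class up to a universal constant.
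\end{abstract}

\section{Introduction}

A generative model can fit its training data well and still write programs that do not compile. Hanneke, Kalai, Kamath and Tzamos \cite{hkkt} formalized the task of preventing such failures. Their learner draws samples from a distribution $P$ that produces only valid examples, and it can ask an oracle whether any given example is valid. It must output a distribution with invalid mass at most $\epsilon_2$ whose loss is within $\epsilon_1$ of the best fully valid model in a class $\cQ$. For bounded losses, they achieved this with $O(\log|\cQ|/(\epsilon_1^2\epsilon_2))$ queries.

Queries may require human judgment, so Rittler and Chaudhuri \cite{rc} asked when fewer suffice. They showed that $\tilde O(D/(\gamma\epsilon_2))$ queries are enough if the valid region lies in a class $\cV$ of VC dimension $D$ and every model has valid mass at least $\gamma$. They left open the problem of characterizing the sample and query requirements, and noted that lower bounds must handle learners that use both resources. Part of the difficulty is that a query can be placed anywhere, and a few answers can vouch for many points. If the valid region is convex, for example, checking the vertices of a simplex settles its interior.

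We solve this problem for every VC class $\cV$, up to logarithmic factors and constants that depend on $\cV$. Given the samples needed to compare the models in $\cQ$, there are three possibilities. For some classes, perfect validity needs no queries. For others, $O(\log(1/\epsilon_1))$ queries give perfect validity, while a learner without queries needs $\Omega(1/(\epsilon_1\epsilon_2))$ samples. For all remaining classes, $n$ samples and $m$ queries can suffice only if $\epsilon_1n+m=\Omega(1/\epsilon_2)$, and the cost can be paid in either resource. Combinatorial properties of $\cV$ decide which case occurs.

The main step is to rule out everything in between. We show that a large enough constant-factor saving over $1/\epsilon_2$, at one value of $\epsilon_2$, can be amplified into a learner that is perfectly valid. Perfect validity is also the requirement of the model that Valiant originally proposed \cite{valiant}. Learnability in that model was recently characterized over finite domains, with arbitrary domains left open \cite{hmvz}. Our gap theorem supplies the missing characterization.

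We also prove two results that are sharp up to universal constants. First, the number of samples needed to learn with no queries is governed, for every $\cV$, by the VC dimension of intersections of $1/\epsilon_2$ members of $\cV$. In particular, under the VC assumption of \cite{rc}, polynomially many samples make queries unnecessary. Second, in the worst case over classes of VC dimension $D$, queries save at most a constant factor in samples until there are $\Omega(D/\epsilon_2)$ of them.

\section{Related Work}

The closest works are \cite{hkkt,rc}, whose bounds we recall in Section~\ref{sec:previous}. Wu, Grama and Szpankowski \cite{wgs} show that a VC assumption allows generation with little invalid mass and no queries. Their measure of quality is a function of the output and the training set, rather than a loss on fresh data.

Learning from positive examples with no false positives and no queries was characterized by Natarajan \cite{natarajan}; see also \cite{kivinen}. Type I of our classification is this classical case. Hanneke, Mehrotra, Velegkas and Zampetakis \cite{hmvz} add membership queries. They introduce the adaptive-query compression schemes that we use, and prove that these characterize learnability up to factors polynomial in the logarithm of the domain size. For arbitrary domains they give necessary conditions and sufficient conditions that do not match, along with an algorithm for halfspaces.

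Our query-free algorithm uses the greedy rule of Rejectron, due to Goldwasser, Kalai, Kalai and Montasser \cite{gkkm}. A similar rule appears in \cite{lmz}. The analysis in \cite{gkkm}, which concerns selective classification under distribution shift, gives worst-case rates up to logarithms. We add Hanneke's majority vote \cite{hanneke} and a matching lower bound for each class.

In pool-based active learning, the star number separates logarithmic from linear label complexity \cite{hy}. The inference dimension plays this role for comparison queries \cite{klmz}, and we borrow from that work the plan of boosting a learner that is never wrong. In both settings the queries concern points of the sample. Rates for classification with arbitrary membership queries are studied in \cite{wd}. Our amplification argument is in the spirit of Matou\v{s}ek's $(p,q)$-theorem for VC classes \cite{matousekhelly}, and it uses the unbalanced ghost sample of \cite{kpw}.

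\section{Preliminaries}

\subsection{Problem Setup}

Let $\cX$ be a measurable space with measurable singletons. We identify a validity function with the set $v\subseteq\cX$ of valid points. The set $v$ is unknown and belongs to a known class $\cV$. We write $D$ for the VC dimension of $\cV$, and $D^*$ for the VC dimension of the dual class $\{\{h\in\cV:z\in h\}:z\in\cX\}$. These satisfy $D^*<2^{D+1}$ \cite{assouad}. The \emph{invalidity} of a distribution $q$ is $I(q)=q(v^c)$.

An \emph{instance} has three parts, all known to the learner: a $\sigma$-finite reference measure $\lambda$, a finite class $\cQ$ of distributions with densities $f_q$, and a non-increasing loss $l\le M$ with $l(f_q(x))\ge0$ for all $q\in\cQ$ and $x\in\cX$. This covers both the discrete setting of \cite{hkkt} and the Lebesgue setting of \cite{rc}. The unknown data distribution $P$ has a density and satisfies $P(v)=1$. The loss of $q$ is
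\[
L_P(q)=\Ex_{X\sim P}\,l(f_q(X)).
\]
If $q$ has a singular part, then $f_q$ denotes the density of its absolutely continuous part.

Following the usual convention \cite{behw,hy}, we assume that the learning rules and events we consider are measurable. This is automatic for countable $\cX$.

\subsection{Goal of Learning}

At least one model in $\cQ$ is assumed to have invalidity zero. Let $q^*$ have the least loss among such models. An \emph{$(n,m)$-learner} draws at most $n$ samples from $P$ and makes at most $m$ adaptive queries of the form ``is $z\in v$?'' at arbitrary points $z\in\cX$. For every $P$ and $v$ as above, its output $\hq$ must satisfy
\[
L_P(\hq)\le L_P(q^*)+\epsilon_1\qquad\text{and}\qquad I(\hq)\le\epsilon_2
\]
with probability at least $1-\delta$. The learner may be randomized, and $\hq$ need not lie in $\cQ$. Throughout, we write
\[
\epsilon=\epsilon_1/M,\qquad k=1/\epsilon_2,\qquad
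n_0=\big\lceil 8\log(4|\cQ|/\delta)/\epsilon^2\big\rceil .
\]
We take $\epsilon,\delta\le1/2$ and let $k\ge2$ be an integer. The quantity $n_0$ is the usual number of samples for comparing the models in $\cQ$.

All lower bounds assume $\delta\le1/10$, $\epsilon\le\epsilon_0$ and $k\ge k_0$, for universal constants $\epsilon_0$ and $k_0$. Their instances have finitely supported $\lambda$ and the loss $l(u)=M\cdot\mathbf 1[u<1]$. Appendix~\ref{app:instances} transfers them to the capped log-loss.

\subsection{Filtering the Empirical Risk Minimizer}

Each of our algorithms first uses $n_0$ samples to find an empirical risk minimizer $q\in\cQ$. It then chooses a set $A$ of outputs to keep. As in \cite{hkkt}, the other outputs are replaced by a known valid point.

\begin{lemma}\label{lem:filter}
Let $x_0$ be a training example and let $\hq=q(\,\cdot\cap A)+q(A^c)\delta_{x_0}$. Then $I(\hq)=q(A\setminus v)$. Moreover, with probability at least $1-\delta/2$ over the choice of $q$, every $A$ with $P(A^c)\le\epsilon/2$ gives $L_P(\hq)\le L_P(q^*)+\epsilon_1$.
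\end{lemma}

The atom can often be avoided. If $A\subseteq v$ and $q(A)>0$, then $q(\cdot\mid A)$ is perfectly valid and obeys the same loss bound. In general, following \cite{wgs}, one can replace $\delta_{x_0}$ by any density that gives mass at least $1-\epsilon_2$ to every $h\in\cV$ containing the sample. This adds at most $\epsilon_2$ to the invalidity. Such a density exists with probability $1-\delta$ after $O(k(D\log k+\log(1/\delta)))$ samples, because the density of $P$ then qualifies.

\subsection{Summary of Previous Results}\label{sec:previous}

Take $\delta$ to be constant. With no assumption on $v$, the learner of \cite{hkkt} uses $O(n_0)$ samples and $O(k\log|\cQ|/\epsilon^2)$ queries. For $v\in\cV$, the learner of \cite{rc} uses $O(n_0)+\tilde O(D/\epsilon)$ samples and $\tilde O(Dk/\gamma)$ queries, provided that every model has valid mass at least $\gamma$. A variant for the capped log-loss uses $\tilde O(Dk/\epsilon_1)$ queries, given a distribution with constant valid mass. The query-free result of \cite{rc} assumes $P\in\cQ$ and the log-loss. The lower bounds in both papers concern proper learners.

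\section{A Classification of Validity Classes}

\subsection{Stars and Certificates}

A finite set $U$ is a \emph{star} if $U$ and all the sets $U\setminus\{x\}$, $x\in U$, have the form $h\cap U$ with $h\in\cV$. Let $\st$ be the supremum of the sizes of stars. This is the star number of \cite{hy}, centered at the all-valid labeling, and $D\le\st$. We assume $\st\ge2$ to exclude trivial classes.

Suppose that the points of a finite set $T$ have been queried. We say that $T$ \emph{refutes} $h\in\cV$ if $h\cap T\ne v\cap T$. The answers prove the validity of every point in
\[
\cert_v(T)=\bigcap\{h\in\cV: h\cap T=v\cap T\}.
\]
This set is determined by the answers, and it is always contained in $v$.

\begin{definition}
Let $\kappa(N)$ be the least $m$ with the following property. For every $S\subseteq\cX$ with $|S|\le N$, some deterministic adaptive strategy queries a set $T$ of at most $m$ points such that $S\subseteq\cert_v(T)$ whenever $S\subseteq v\in\cV$. The class $\cV$ is \emph{certifiable} if $\kappa(N)=o(N)$.
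\end{definition}

These strategies are the adaptive-query compression schemes of \cite{hmvz}. Querying all of $S$ gives $\kappa(N)\le N$, so certifiability asks only for an asymptotic improvement on checking points one at a time.

\subsection{Guarantees}

\begin{theorem}[Classification]\label{thm:main}
Let $\delta=1/10$. Every class $\cV$ has exactly one of the following types. Implied constants depend only on $\cV$.
\begin{enumerate}
\item[\textup{I.}] \textbf{$\st<\infty$.} There is an $(n_0+O(1/\epsilon),\,0)$-learner with $I(\hq)=0$.
\item[\textup{II.}] \textbf{$\st=\infty$, $D<\infty$, and $\cV$ is certifiable.} There is an $(n_0+O(1/\epsilon),\,O(\log(1/\epsilon)))$-learner with $I(\hq)=0$. Every $(n,0)$-learner has $n=\Omega(k/\epsilon)$.
\item[\textup{III.}] \textbf{$D<\infty$, and $\cV$ is not certifiable.} Every $(n,m)$-learner has
\[
\epsilon n+m=\Omega(k).
\]
There is an $(n_0+O(1/\epsilon),\,O(k))$-learner and an $(n_0+O(k\log k/\epsilon),\,0)$-learner.
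\item[\textup{IV.}] \textbf{$D=\infty$.} For all $n$ and $g$, there is an instance with $|\cQ|=2^g$ on which every $(n,m)$-learner has $m\ge g/6-1$.
\end{enumerate}
The lower bounds for types II and III hold even for learners that only have to handle instances with $|\cQ|=2$.
\end{theorem}

For example, fix a VC class, $\epsilon$, a bound $|\cQ|\ge 2$ on the number of models, and a sufficiently large sample size. As $\epsilon_2\to0$, the optimal number of queries is zero, or bounded, or $\Theta(1/\epsilon_2)$. No VC class has the rate $\log(1/\epsilon_2)$ or $1/\sqrt{\epsilon_2}$. Type IV shows that finite VC dimension is exactly the condition under which the number of queries can be made independent of $\cQ$.

\subsection{Examples}

The three VC types already occur among simple convex sets.

\begin{proposition}\label{prop:examples}
Fix $d\ge2$ and $r\ge1$. In $\mathbb R^d$, closed axis-parallel boxes have type I, intersections of $r$ closed halfspaces have type II, and closed Euclidean balls have type III.
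\end{proposition}

The next two sections present the results from which Theorem~\ref{thm:main} follows. All proofs are in the Appendix.

\section{Learning Without Queries}

\subsection{Algorithm}

A learner without queries cannot tell apart the members of $\cV$ that contain its sample, so it protects itself against all of them. Whenever one of them declares a noticeable part of the kept outputs invalid, that part is discarded, as in \cite{gkkm}. This can happen only $O(k)$ times. Algorithm~\ref{alg:zero} applies this rule to the subsamples of \cite{hanneke} and takes a majority vote.

\begin{algorithm}[ht]
\caption{Filtering a model $q$ with a valid sample $S$}\label{alg:zero}
\begin{algorithmic}[1]
\For{each subsample $S_j$ of $S$ in the scheme of \cite{hanneke}}
\State $A_j\gets$ any member of $\cV$ containing $S_j$
\While{some $h\in\cV$ contains $S_j$ and has $q(A_j\setminus h)>1/(2k)$}
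\State $A_j\gets A_j\cap h$
\EndWhile
\EndFor
\State \Return $A=\{x: x\text{ lies in at least half of the sets }A_j\}$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

Let $d_k$ be the VC dimension of $\{h_1\cap\dots\cap h_k:h_i\in\cV\}$. This class shatters every star with at most $k$ points, so
\begin{equation}\label{eq:dk}
\min(k,\st)\le d_k=O(Dk\log k),
\end{equation}
where the upper bound is from \cite{behw}. The quantity $d_k$ gives the exact cost of avoiding queries.

\begin{theorem}\label{thm:zero}
For every $\cV$ with $D<\infty$, Algorithm~\ref{alg:zero} gives an $(n,0)$-learner with
\[
n=n_0+O\!\left(\frac{d_k+\log(1/\delta)}{\epsilon}\right).
\]
Its output always satisfies $\hq(h^c)\le\epsilon_2$ for all $h\in\cV$ that contain the sample. Conversely, every $(n,0)$-learner has $n=\Omega((d_k+\log(1/\delta))/\epsilon)$, even for $|\cQ|=2$. The constants are universal.
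\end{theorem}

Neither $P\in\cQ$ nor a lower bound on the valid mass of all models is needed. For halfspaces in $\mathbb R^d$ with $d\ge4$, we have $d_k=\Theta(dk\log k)$ \cite{cmk}, so the logarithm in \eqref{eq:dk} can be necessary.

\section{From a Small Saving to Perfect Validity}

\subsection{Algorithm}

Certification strategies and inexpensive learners both give a way to check a batch of $N$ points with far fewer than $N$ queries. The next definition records what they have in common.

\begin{definition}\label{def:auditor}
For $N\ge2$, an \emph{$N$-auditor} assigns to each nonempty $S\subseteq\cX$ with $|S|\le N$ a randomized adaptive strategy that makes at most $2N$ queries. Whenever $S\subseteq v\in\cV$, the queried set $T$ must satisfy two conditions.
\begin{enumerate}
\item[(i)] $\Ex|T|\le N/(100D^*)$.
\item[(ii)] Fix any $S'\subseteq S$ and, for each $x\in S'$, any $h_x\in\cV$ with $x\notin h_x$. The expected number of $x\in S'$ for which $T$ does not refute $h_x$ is at most $N/4$.
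\end{enumerate}
\end{definition}

An auditor promises nothing about points outside its batch. Its queries can be arbitrary functions of the batch, and on an infinite domain we cannot take a union bound over them. We prove that audits generalize nonetheless. Together, the answers from a constant number $t$ of independent audits certify a constant fraction of $P$.

The idea is as follows. After many audits, the only surviving hypotheses are those that a random audit almost never refutes. Assign one such hypothesis to each point that any of them excludes. A typical query then refutes the hypotheses assigned to a set of points of very small mass. These sets have bounded VC dimension, so each contains only $O(D^*)$ points of a random batch, however the query was chosen. An auditor with few queries can therefore satisfy (ii) only if most points have no assigned hypothesis. All such points are certified.

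Algorithm~\ref{alg:perfect} repeats this procedure on the part of $P$ that is still uncertified.

\begin{algorithm}[ht]
\caption{Certifying all but an $\alpha$ fraction of $P$ with an $N$-auditor}\label{alg:perfect}
\begin{algorithmic}[1]
\State $A\gets\emptyset$ \Comment{Stop and return $A$ if more than $80Nt/\alpha$ samples are needed}
\For{$20\lceil\log_{4/3}(1/\alpha)\rceil$ rounds}
\State $T\gets\emptyset$
\For{$t$ trials}
\State draw from $P$ until $N$ draws $x_1,\dots,x_N$ have fallen outside $A$
\State audit $\{x_1,\dots,x_N\}$, query $x_1$, and add all queried points to $T$
\EndFor
\State $A\gets A\cup\cert_v(T)$
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\begin{theorem}[Gap theorem]\label{thm:gap}
Suppose $D<\infty$.
\begin{enumerate}
\item[\textup{(a)}] If $\cV$ is certifiable, then $\kappa(N)=O(\log N)$, and Algorithm~\ref{alg:perfect} gives a learner with
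\[
n=n_0+O\big(\log(1/\delta)/\epsilon\big),\qquad
m=O\big(\log(1/\epsilon)\log(1/\delta)\big),
\]
and $I(\hq)=0$ almost surely. The constants depend only on $\cV$.
\item[\textup{(b)}] Otherwise, $\kappa(N)>N/(100D^*)$ for all $N\ge2$. Moreover, every $(n,m)$-learner for instances with $|\cQ|=2$ satisfies
\[
\epsilon n+m\ge c\,k/D^*,
\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

Following \cite{hmvz}, call $\cV$ \emph{learnable in Valiant's model} if, for all $\alpha,\delta>0$, a bounded number of samples and queries suffices to output a set $A\subseteq v$ with $P(A^c)\le\alpha$, with probability at least $1-\delta$. The bound must hold uniformly over $v\in\cV$ and all $P$ with $P(v)=1$.

\begin{corollary}\label{cor:valiant}
Over any domain, a class is learnable in Valiant's model if and only if it has finite VC dimension and is certifiable. Every such class is learnable with $O(\log(1/\delta)/\alpha)$ samples and $O(\log(1/\alpha)\log(1/\delta))$ queries, for $\alpha,\delta\le1/2$, by a learner whose output is always contained in $v$.
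\end{corollary}

Neither condition can be dropped. Balls have finite VC dimension and are not certifiable. In the other direction, let $\cX$ consist of the finite subsets of $\mathbb N$, and let $\cV$ consist of the sets $\{z:z\subseteq J\}$ for $J\subseteq\mathbb N$. Here $D=\infty$, yet the single query $\bigcup_{z\in S}z$ certifies $S$.

\subsection{Discussion of Optimality}

Theorem~\ref{thm:main} treats $\cV$ as fixed. The next result gives the worst-case dependence on $D$.

\begin{theorem}\label{thm:minimax}
Let $D\ge2$. Every class of VC dimension at most $D$ has an $(n,m)$-learner with
\[
n=n_0+O\big((D+\log(1/\delta))/\epsilon\big),\qquad m=O\big(k(D+\log(1/\delta))\big).
\]
For each $k$, there are such a class and an instance with $\log|\cQ|=O(D\log k)$ on which every $(n,m)$-learner has
\[
n=\Omega(Dk\log k/\epsilon)\qquad\text{or}\qquad m=\Omega(Dk).
\]
The constants are universal.
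\end{theorem}

Both thresholds are sharp. Apart from $n_0$, the first is attained with no queries, by Theorem~\ref{thm:zero}. The second is attained by the upper bound above.

\section{Conclusion}

When the valid region lies in a VC class, samples can always replace validity queries. Whether a few queries can replace many samples depends on a single property: whether large valid batches can be certified with a sublinear number of queries.

Several questions remain. Our results are statistical, and the algorithms need not run in polynomial time. The constants for type II depend on the first batch size at which an auditor exists, and we have not determined their best values. It is also open which type II classes need a number of queries that grows with $1/\epsilon$. Finally, it would be useful to know which parts of the classification survive when some training examples or some answers are wrong.

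\newpage
\section{Appendix}

\subsection{Results Used from the Literature}

The \emph{trace} of a set $h$ on $U$ is $h\cap U$. We use the following facts.
\begin{enumerate}
\item[(S1)] A class of VC dimension $d\ge1$ has at most $(s+1)^d$ traces on $s$ points. For $j\ge2$, its $j$-fold intersections have VC dimension $O(dj\log j)$ \cite{behw}. In particular, $d_{32k}=O(d_k)$.
\item[(S2)] For a class of VC dimension $d$ and $\tau\le1/2$, an i.i.d.\ sample of size $O((d\log(1/\tau)+\log(1/\delta))/\tau)$ meets every member of mass greater than $\tau$, with probability at least $1-\delta$ \cite{behw}.
\item[(S3)] There is a fixed scheme for forming subsamples of a sample with the following property \cite{hanneke}. Take a class of VC dimension $d$, a target in the class, and any rule that maps labeled samples to consistent members of the class. Given $O((d+\log(1/\delta))/\alpha)$ i.i.d.\ labeled examples, the majority vote of the rule's outputs on the subsamples has error at most $\alpha$, with probability at least $1-\delta$.
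\item[(S4)] For $2\le b<N$, any $N$ points in $\mathbb R^d$ can be partitioned into groups with sizes in $[b,2b)$, each contained in a relatively open simplex, so that every hyperplane crosses $O_d((N/b)^{1-1/d})$ of the simplices \cite{partition}. The simplices may be unbounded or of lower dimension. A hyperplane \emph{crosses} a set if it meets the set without containing it.
\end{enumerate}

\subsection{Filters and Hard Instances}\label{app:instances}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The first claim holds because $x_0\in v$ almost surely. By Hoeffding's inequality, with probability at least $1-\delta/2$ all empirical losses are within $\epsilon_1/4$ of their means. In that case $L_P(q)\le L_P(q^*)+\epsilon_1/2$. On $A$ we have $f_{\hq}\ge f_q$, and off $A$ we have $l(f_{\hq})\le M\le M+l(f_q)$. Hence $L_P(\hq)\le L_P(q)+MP(A^c)$.
\end{proof}

All our lower bounds use one family of instances, on which a successful learner must implicitly choose a good filter. Set $\eta=1/1000$ and $\epsilon_0=\eta/4$. Take a finite set $U$, a point $x_0\notin U$ and an integer $N\ge|U|$. Let $\lambda$ give mass $1/N$ to each point of $U$, mass $e^M$ to $x_0$, and no mass elsewhere. Let $l(u)=M\cdot\mathbf 1[u<1]$ and
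\[
p=\frac{2\epsilon}{\eta N}\le\frac1{2N}.
\]
For $W\subseteq U$, the model $q_W$ gives mass $1/N$ to each point of $W$. For $Y\subseteq U$, the data distribution $P_Y$ gives mass $p$ to each point of $Y$. Both put their remaining mass on $x_0$.

Our model classes consist of models $q_W$ and always include $q_\emptyset$. A \emph{scenario} is a pair $(Y,v)$ with $Y\cup\{x_0\}\subseteq v\in\cV$. In every scenario, $P_Y$ and $q_\emptyset$ are fully valid, so the learner's guarantee applies. If $Y'\subseteq Y$, a sample from $P_Y$ becomes a sample from $P_{Y'}$ when its points in $Y\setminus Y'$ are replaced by $x_0$. We call this the \emph{replacement coupling}.

\begin{lemma}\label{lem:extract}
Let $A=\{x\in U:f_{\hq}(x)\ge1\}$. If $\hq$ meets the learning goal in the scenario $(Y,v)$, then
\begin{align}
|A\setminus v|&\le N/k,\label{eq:F1}\\
|A\cap Y|&\ge|W\cap Y|-\eta N\quad\text{for every $q_W\in\cQ$ with $W\subseteq v$.}\label{eq:F2}
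\end{align}
\end{lemma}

\begin{proof}
Each point of $A$ has $\hq$-mass at least $1/N$, which gives \eqref{eq:F1}. Every distribution has density at most $e^{-M}$ at $x_0$, and so has loss $M$ there. Thus $L_P(q_W)=M-Mp|W\cap Y|$ and $L_P(\hq)=M-Mp|A\cap Y|$. Since $\epsilon/p=\eta N/2$, we obtain \eqref{eq:F2}.
\end{proof}

For the capped log-loss $\min(M,\log(1/u))$ with $M\ge2/\eta$, use $A=\{x\in U:f_{\hq}(x)>e^{-M}\}$ instead. Then $|A\setminus v|\le e^MN/k$, and $L_P(q_W)$ is unchanged. Since $\log u\le u$ and $\sum_{x\in U}f_{\hq}(x)\le N$, we have $L_P(\hq)\ge M-Mp|A\cap Y|-pN$, which again gives \eqref{eq:F2}. The proofs below use the output only through \eqref{eq:F1} and \eqref{eq:F2}. They therefore apply to this loss with $\lfloor e^{-M}k\rfloor$ in place of $k$.

\subsection{Analysis of Learning Without Queries}

For the lower bound, we split the points that the data avoid into about $k$ regions, any one of which could be invalid. The learner must discard most of every region, but it cannot distinguish these points from data points that it has not yet seen.

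\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\emph{Upper bound.} Condition on $q$, draw a fresh sample $S$, and fix how the algorithm makes its choices. Each step of the inner loop removes $q$-mass greater than $1/(2k)$, so there are at most $2k-1$ steps. Thus $A_j$ is an intersection of $2k$ members of $\cV$, and it contains $S_j$. The class of such intersections includes $v$ and has VC dimension $d_{2k}=O(d_k)$. By (S3), the stated sample size gives $P(A^c)\le\epsilon/2$ with probability at least $1-\delta/2$.

If $h\in\cV$ contains $S$, then $q(A_j\setminus h)\le1/(2k)$ for all $j$. The indicator of $A$ is at most twice the average of the indicators of the $A_j$, so $q(A\setminus h)\le1/k$. Lemma~\ref{lem:filter} completes the upper bound.

\emph{Lower bound.} Let $k'=\lfloor k/16\rfloor$. Choose a set $U\cup\{x_0\}$ of $d_{k'}\ge2$ points shattered by $k'$-fold intersections. Put $N=|U|$, so that $N=\Omega(d_k)$ by (S1), and let $\cQ=\{q_U,q_\emptyset\}$. Let $\pi(Y,x)$ be the probability that $x\in A$ when the data come from $P_Y$. There are no queries, so this probability does not depend on $v$.

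Fix $Y\subseteq U$. Some member of $\cV$ contains $U\cup\{x_0\}$. Taking it as the valid set, \eqref{eq:F2} gives
\[
\sum_{x\in Y}\pi(Y,x)\ge|Y|-(\eta+\delta)N.
\]
Also, $Y\cup\{x_0\}$ is the trace of some $h_1\cap\dots\cap h_{k'}$. Partition $U\setminus Y$ into sets $Z_j\subseteq U\setminus h_j$. In the scenario $(Y,h_j)$, inequality \eqref{eq:F1} gives $\Ex|A\cap Z_j|\le N/k+\delta|Z_j|$. Summing over $j$,
\[
\sum_{x\in U\setminus Y}\pi(Y,x)\le(1/16+\delta)N.
\]
By the replacement coupling, $\pi(Y\setminus\{x\},x)\ge\pi(Y,x)-np$ for $x\in Y$. For a uniformly random $Y\subseteq U$, it follows that
\[
\Big(\frac1{16}+\delta\Big)N
\ge\Ex\sum_{x\in U\setminus Y}\pi(Y,x)
=\Ex\sum_{x\in Y}\pi(Y\setminus\{x\},x)
\ge\Big(\frac12-\eta-\delta-\frac{np}2\Big)N.
\]
Hence $np\ge2/5$, which means $n=\Omega(d_k/\epsilon)$.

For the confidence term, take a star $\{x_0,x\}$, with $U=\{x\}$, $N=1$ and $\cQ=\{q_U,q_\emptyset\}$. There is a scenario in which $Y=\emptyset$ and $x$ is invalid. So on a sample consisting only of $x_0$, the learner has $x\notin A$ with probability at least $1-\delta$. When $Y=\{x\}$, this outcome violates \eqref{eq:F2}. Therefore $(1-p)^n(1-\delta)\le\delta$, and $n=\Omega(\log(1/\delta)/\epsilon)$.
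\end{proof}

\subsection{Proof of the Gap Theorem}

Assume $D<\infty$ throughout this subsection. We first turn an inexpensive learner into an auditor. On a batch of fewer than $k$ points, the learner cannot afford to keep even one invalid point.

\begin{lemma}\label{lem:toauditor}
Let $N=k-1$. Suppose that there is an $(n,m)$-learner for all instances with $|\cQ|=2$, and that
\[
1+2\epsilon n/\eta+m\le N/(100D^*).
\]
Then $\cV$ has an $N$-auditor.
\end{lemma}

\begin{proof}
Given $S$, choose $x_0\in S$ and let $U=S\setminus\{x_0\}$. The auditor queries $x_0$, which suffices if $U$ is empty. Otherwise it forms the instance of Appendix~\ref{app:instances} with $\cQ=\{q_U,q_\emptyset\}$. It generates $n$ samples from $P_U$ and queries each distinct sampled point. It then runs the learner on these samples, passing the learner's queries to the oracle. This takes at most $N+m\le2N$ queries, and at most $1+npN+m$ in expectation. Condition (i) follows.

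Now let $S\subseteq v$, and let $A$ be the set extracted from this run. The run follows the scenario $(U,v)$, so $\Ex|U\setminus A|\le(\eta+\delta)N$ by \eqref{eq:F2}. Consider $x\in S$ and $h_x\in\cV$ with $x\notin h_x$. If $x_0\notin h_x$, then $h_x$ is always refuted.

Otherwise, $x\in U$ and $(U\cap h_x,h_x)$ is a scenario. Run the learner in this second scenario with the same coins, using the replacement coupling for the samples. If $T$ does not refute $h_x$, then all the samples lie in $h_x$ and all the answers agree, so the two runs are identical. In the second scenario, the event $x\in A$ violates \eqref{eq:F1}, because $N/k<1$. Thus
\[
\Pr[x\in A\text{ and $T$ does not refute }h_x]\le\delta.
\]
The expected number of unrefuted hypotheses in (ii) is therefore at most $\Ex|U\setminus A|+\delta N\le(\eta+2\delta)N\le N/4$.
\end{proof}

Now fix an $N$-auditor and a finitely supported distribution $P$. A \emph{trial} draws $x_1,\dots,x_N$ from $P$, audits $S=\{x_1,\dots,x_N\}$, and also queries $x_1$. Let $\tau=1/(32N^2)$. Given $v\in\cV$ with $P(v)=1$, call $h\in\cV$ \emph{elusive} if a trial answered according to $v$ refutes $h$ with probability at most $\tau$. The next lemma is the central step.

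\begin{lemma}\label{lem:elusive}
The intersection of all elusive hypotheses has $P$-mass at least $1/2$.
\end{lemma}

\begin{proof}
Let $H$ be the set of points in the support of $P$ that some elusive hypothesis excludes. For each $x\in H$, fix an elusive $h_x$ with $x\notin h_x$. These choices are made before any trial is drawn. For $z\in\cX$, define
\[
B_z=\{x\in H: z\in h_x\,\triangle\,v\}.
\]
Thus $B_z$ consists of the points whose hypotheses are refuted by the query $z$. Draw one trial, and let $T$ be the set queried by the auditor. We bound the probabilities of three events.

\emph{$E_1$: some $z\in T$ has $P(B_z)>N^{-2}$.} Since each $h_x$ is elusive,
\[
\Ex\,P\Big(\bigcup_{z\in T}B_z\Big)=\sum_{x\in H}P(x)\Pr[T\text{ refutes }h_x]\le\tau.
\]
Markov's inequality gives $\Pr[E_1]\le\tau N^2=1/32$.

\emph{$E_2$: for some $z\in\cX$ with $P(B_z)\le N^{-2}$, at least $11D^*$ indices $i$ have $x_i\in B_z$.} Extend the sample to $N^2$ independent draws. On $E_2$, fix a set $B_z$ that witnesses the event. It misses all the added draws with probability at least $(1-N^{-2})^{N^2}\ge1/4$. Hence $\Pr[E_2]\le4\Pr[E_2']$, where $E_2'$ is the event that some $B_z$ contains at least $11D^*$ of the $N^2$ draws, all of them among the first $N$.

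To bound $\Pr[E_2']$, fix the $N^2$ draws and permute them at random. The trace of $B_z$ on the draws is determined by the membership of $z$ in at most $N^2+1$ members of $\cV$, namely $v$ and the relevant sets $h_x$. By (S1) for the dual class, there are at most $(N^2+2)^{D^*}\le N^{3D^*}$ traces. A given set of $j$ draws lands in the first $N$ positions with probability at most $N^{-j}$. Therefore
\[
\Pr[E_2]\le4N^{3D^*}N^{-11D^*}\le1/32.
\]

\emph{$E_3$: some point of $H$ occurs twice among $x_1,\dots,x_N$.} Every $x\in H$ has $P(x)\le\tau$, because the trial refutes $h_x$ when $x_1=x$. So $\Pr[E_3]\le N^2\tau=1/32$.

Let $R$ be the number of $x\in S\cap H$ for which $T$ does not refute $h_x$. Every other point of $S\cap H$ lies in $B_z$ for some $z\in T$. Outside $E_1\cup E_2\cup E_3$, we therefore have
\[
|\{i:x_i\in H\}|=|S\cap H|\le11D^*|T|+R.
\]
Definition~\ref{def:auditor}, applied conditionally on $S$, gives $\Ex|T|\le N/(100D^*)$ and $\Ex R\le N/4$. Taking expectations and dividing by $N$,
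\[
P(H)\le\frac{11}{100}+\frac14+\frac3{32}<\frac12.\qedhere
\]
\end{proof}

It remains to refute all the hypotheses that are not elusive. A bounded number of trials does this, simultaneously for all valid sets.

\begin{lemma}\label{lem:net}
There is a number $t$, depending only on $N$ and $D$, with the following property. Let $P$ be finitely supported. With probability at least $9/10$ over the samples and coins of $t$ independent trials, every $v\in\cV$ with $P(v)=1$ satisfies $P(\cert_v(T_v))\ge1/2$. Here $T_v$ is the set of all points that the trials query when answered according to $v$.
\end{lemma}

\begin{proof}
Once its samples and coins are fixed, a trial is a decision tree of depth at most $2N+1$. The law of this tree does not depend on $v$. For $v,h\in\cV$, let $E_{v,h}$ be the set of trees that refute $h$ when answered according to $v$.

Any $s$ trees mention at most $s2^{2N+1}$ points in total. The traces of $v$ and $h$ on these points determine which of the trees lie in $E_{v,h}$. By (S1), the family $\{E_{v,h}\}$ has at most $(s2^{2N+1}+1)^{2D}$ traces on $s$ trees. This is less than $2^s$ for large $s$, so the VC dimension of the family is bounded in terms of $N$ and $D$.

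By (S2), for a suitable $t$, with probability at least $9/10$ the $t$ trials meet every $E_{v,h}$ of probability greater than $\tau$. On this event, for each $v$ with $P(v)=1$, every hypothesis that $T_v$ does not refute is elusive. Lemma~\ref{lem:elusive} now gives the claim.
\end{proof}

\begin{lemma}\label{lem:boost}
Suppose that $\cV$ has an $N$-auditor. Then $\kappa(s)\le(2N+1)t(1+\log_2s)$ for all $s\ge1$. Moreover, let $P$ be any distribution with $P(v)=1$, and let $\alpha\le1/2$. The output of Algorithm~\ref{alg:perfect} always satisfies $A\subseteq v$, and it satisfies $P(A^c)\le\alpha$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For the first claim, let $S$ be a finite subset of some member of $\cV$. Apply Lemma~\ref{lem:net} to the uniform distribution on $S$, and fix $t$ trees for which its conclusion holds. They form a deterministic strategy with at most $(2N+1)t$ queries that certifies at least half of $S$, for every $v\supseteq S$. Repeat on the uncertified points. None remain after $1+\lfloor\log_2|S|\rfloor$ repetitions.

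For the second claim, we first show that the points $T$ queried in $t$ trials satisfy
\begin{equation}\label{eq:weak}
\Ex\,P(\cert_v(T)^c)\le3/5\qquad\text{for every $P$ with $P(v)=1$.}
\end{equation}
For finitely supported $P$, this follows from Lemma~\ref{lem:net}. In general, the left side is the probability of an event determined by the coins and by $Nt+1$ independent draws, the last of which is a test point. Take these draws instead from the empirical distribution of $K$ independent samples from $P$. The probability of the event is then at most $3/5$. Except with probability $(Nt+1)^2/K$, the draws use distinct indices, and conditionally on this they are independent with law $P$. Letting $K\to\infty$ proves \eqref{eq:weak}.

Now consider Algorithm~\ref{alg:perfect} without its limits on samples and rounds, run until $P(A^c)\le\alpha$. Each round performs $t$ trials for the distribution $P(\cdot\mid A^c)$. By \eqref{eq:weak} and Markov's inequality, the round multiplies $P(A^c)$ by at most $3/4$ with conditional probability at least $1/5$. So for each $j\ge0$, the expected number of rounds that start with
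\[
\alpha(4/3)^j<P(A^c)\le\alpha(4/3)^{j+1}
\]
is at most $5$. Conditionally on the past, such a round uses at most $Nt(3/4)^j/\alpha$ samples in expectation. In total, the expected number of rounds is at most $5\lceil\log_{4/3}(1/\alpha)\rceil$, and the expected number of samples is at most $20Nt/\alpha$.

The limits in the algorithm are four times these values, so each is exceeded with probability at most $1/4$. Finally, $A\subseteq v$ because every set $\cert_v(T)$ is contained in $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that $\kappa(N)\le N/(100D^*)$ for some $N\ge2$. The corresponding strategies form an $N$-auditor, since they refute every hypothesis that excludes a point of $S$. Hence every certifiable class has an auditor. Conversely, Lemma~\ref{lem:boost} shows that a class with an auditor has $\kappa(s)=O(\log s)$ and is certifiable.

For (a), run Algorithm~\ref{alg:perfect} independently $\lceil\log_2(2/\delta)\rceil$ times with $\alpha=\epsilon/2$, and let $A$ be the union of the outputs. Then $A\subseteq v$, and $P(A^c)\le\epsilon/2$ with probability at least $1-\delta/2$. The numbers $N$ and $t$ depend only on $\cV$, so Lemma~\ref{lem:filter} gives the stated learner.

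For (b), the class has no auditor, which gives the bound on $\kappa$. By Lemma~\ref{lem:toauditor}, every learner satisfies
\[
1+2\epsilon n/\eta+m>\frac{k-1}{100D^*}.
\]
This proves the claim when $m\ge1$.

To handle $m=0$, note that $\kappa(N)\le\st$ for every class. Indeed, given a valid set $S$, query a minimal $T\subseteq S$ such that every member of $\cV$ containing $T$ contains $S$. By minimality, $T$ is a star. A class that is not certifiable therefore has $\st=\infty$. Theorem~\ref{thm:zero} and \eqref{eq:dk} then give $\epsilon n=\Omega(k)$.
\end{proof}

\subsection{Proof of the Classification and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $D\le\st$ and $\kappa(N)\le\st$, the four types are exhaustive and mutually exclusive.

For type I, let $A$ be the intersection of all members of $\cV$ that contain a sample of size $s$. Then $A\subseteq v$. Among $s+1$ valid points, those that this rule excludes when trained on the other $s$ form a star. By symmetry, $\Ex P(A^c)\le\st/(s+1)$. Markov's inequality and Lemma~\ref{lem:filter} give the claim.

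Type II follows from Theorem~\ref{thm:gap}(a), Theorem~\ref{thm:zero} and \eqref{eq:dk}. Type III follows from Theorem~\ref{thm:gap}(b), Theorem~\ref{thm:zero}, \eqref{eq:dk}, and the upper bound of Theorem~\ref{thm:minimax}, which is proved independently below.

For type IV, we may assume $m\le g$. Choose a shattered set $U\cup\{x_0\}$, where $U$ consists of $g$ blocks $U_1,\dots,U_g$ of a large size $b$, and let $N=gb$. For $J\subseteq\{1,\dots,g\}$, write $U_J=\bigcup_{i\in J}U_i$, and let $\cQ$ consist of the $2^g$ models $q_{U_J}$. Draw $J$ and $Y\subseteq U$ independently and uniformly. Let $v$ have trace $\{x_0\}\cup Y\cup U_J$.

Generate the sample from $n$ draws from $P_U$ by the replacement coupling. Condition on these draws, on which of them lie in $Y$, and on the learner's coins. The answers now select one of at most $2^m$ possible sets $A$. Fix one of them, and put $a_i=|A\cap U_i|/b$.

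All but at most $n$ points still belong to $Y$ independently with probability $1/2$. For $b$ large in terms of $n$ and $g$, Hoeffding's inequality shows that, except with probability $2^{-g}/10$, every $i$ satisfies
\[
\big||A\cap U_i\cap Y|-a_ib/2\big|\le\eta b
\qquad\text{and}\qquad
\big||U_i\cap Y|-b/2\big|\le\eta b.
\]
In that case, \eqref{eq:F1} implies $\sum_{i\notin J}a_i\le(2/k+2\eta)g$, and \eqref{eq:F2} with $W=U_J$ implies $\sum_ia_i\ge|J|-6\eta g$. Together they give
\[
\sum_i\big|a_i-\mathbf 1[i\in J]\big|
=|J|-\sum_ia_i+2\sum_{i\notin J}a_i\le(10\eta+4/k)g\le g/4.
\]
The terms on the left are independent, lie in $[0,1]$ and have mean $1/2$. This event therefore has probability at most $e^{-g/8}$. A union bound over the possible sets $A$ gives $9/10\le2^me^{-g/8}+1/10$, and hence $m\ge g/6-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:valiant}]
A certifiable VC class has an auditor. By Lemma~\ref{lem:boost}, the union of $\lceil\log_2(1/\delta)\rceil$ independent outputs of Algorithm~\ref{alg:perfect} has the stated properties.

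Conversely, suppose that $\cV$ is learnable in Valiant's model, and fix $\epsilon=\epsilon_0$ and $\delta=1/10$. Lemma~\ref{lem:filter} gives an $(n_0+C,C)$-learner, where $C$ depends on neither $k$ nor $\cQ$. Letting $|\cQ|$ grow rules out type IV, so $D<\infty$, as was also shown in \cite{hmvz}. Letting $k$ grow with $|\cQ|=2$ rules out case (b) of Theorem~\ref{thm:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
All three classes have finite VC dimension.

\emph{Boxes.} Each point of a star is the unique maximizer or minimizer of some coordinate within the star. So $\st\le2d$.

\emph{Intersections of halfspaces.} Every finite subset of a sphere is a star, so $\st=\infty$. To certify $N$ valid points, apply (S4) with $b=\lceil\sqrt N\rceil$. Intersect the closure of each simplex with a closed box containing all the points, and query the $O_d(1)$ vertices of the resulting polytope. If all the vertices are valid, the group is certified by convexity. Otherwise, query each point of the group.

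A simplex that is crossed by none of the $r$ bounding hyperplanes of $v$ has its closure inside $v$, because it contains a valid point. So the second case arises for $O_d(r(N/b)^{1-1/d})$ groups. The total number of queries is $O_d(\sqrt N+rN^{1-1/(2d)})=o(N)$.

\emph{Balls.} Let $v$ be the unit ball, let $S$ consist of $N$ points on its boundary, and let $T$ be any finite set. For $x\in S\setminus T$, choose $\beta<1$ with $\langle x,y\rangle<\beta$ for all $y\in T\cap v$. For small $\theta>0$, the set
\[
\{y:\|y\|^2-1+\theta(\langle x,y\rangle-\beta)\le0\}
\]
is a ball that agrees with $v$ on $T$ and excludes $x$. Thus every point of $S$ must be queried, and $\kappa(N)=N$.
\end{proof}

\subsection{The Worst-Case Trade-Off}

The lower bound hides one short line in each of about $D/2$ blocks. The data avoid these lines, but many other lines miss the sample by chance. Related constructions show that $k$-fold unions of a class of VC dimension two can have VC dimension $\Omega(k\log k)$ \cite{eisenstat}. To handle adaptive queries, we let each hidden line be valid with probability $1/2$, and we count only the queries spent on blocks whose line is valid.

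\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $q$ be the empirical risk minimizer. Apply (S3) to $\cV$ under the mixture
\[
\frac{(2/\epsilon)P+kq}{2/\epsilon+k},
\]
with error $1/(2/\epsilon+k)$ and failure probability $\delta/4$. Draws from $P$ are labeled valid, and draws from $q$ are queried. The resulting set $A$ satisfies $(2/\epsilon)P(A\triangle v)+k\,q(A\triangle v)\le1$, so Lemma~\ref{lem:filter} applies. By Chernoff's bound, the numbers of draws from $P$ and from $q$ are within the stated budgets except with probability $\delta/4$.

\emph{The hard class.} Choose a prime $r\in[k/32,k/16]$, and let $w=\lfloor\frac12\log_2r\rfloor$ and $g=\lfloor D/2\rfloor$. Let $U$ consist of $g$ disjoint copies $U_i$ of $\{1,\dots,w\}\times\mathbb F_r$. Put $N=gwr$ and $\cX=U\cup\{x_0\}$. A \emph{line} in a block is a set $\{(j,aj+b):1\le j\le w\}$ with $a,b\in\mathbb F_r$. Each point lies on $r$ lines, and two lines share at most one point.

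Let $\cV$ consist of the sets that contain $x_0$ and omit either nothing or one line from each block. Three points of a block cannot be shattered, since a line through two of three collinear points contains the third. So the VC dimension is at most $2g\le D$. Let $\cQ$ consist of $q_\emptyset$ and the $(r^2+1)^g$ models $q_{h\cap U}$ for $h\in\cV$.

In each block, independently draw a uniform line $\Lambda_i$ and a fair bit $\xi_i$. Use the scenario
\[
Y=U\setminus\bigcup_i\Lambda_i,\qquad v=\cX\setminus\bigcup_{i:\,\xi_i=1}\Lambda_i.
\]
Put $\nu=(\log2)/p=\Theta(Dk\log k/\epsilon)$. We assume $n\le\nu/2$ and prove $m=\Omega(Dk)$.

\emph{What the sample reveals.} Draw a sample $S$ from $P_Y$ whose size is Poisson with mean $\nu$, and give its first $n$ points to the learner. If $S$ is too short, make no queries and set $A=\emptyset$. By Chebyshev's inequality, this has probability at most $4/\nu\le0.01$. So in every scenario, \eqref{eq:F1} and \eqref{eq:F2} hold with probability at least $0.89$.

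Each point of $Y$ is missed by $S$ independently with probability $1/2$. Since $|Y|$ is constant, all choices of lines that miss $S$ have the same likelihood. Given $S$, the lines $\Lambda_i$ are therefore independent, and each is uniform among the lines of its block that miss $S$. Call block $i$ \emph{good} if
\[
\Pr[x\in\Lambda_i\mid S]\le32/r\qquad\text{for all }x\in U_i.
\]

We claim that each block is good with probability at least $0.99$ when $k_0$ is large enough. Condition on $\Lambda_i$. Let $c(x)$ count the lines through $x$ whose other $w-1$ points are missed by $S$. This is a sum of $r$ independent indicators. Each has mean $2^{1-w}$ or $2^{2-w}$, except possibly the indicator of $\Lambda_i$ itself. Hence $\Ex c(x)\in[\mu,2\mu+1]$, where $\mu=r2^{1-w}\ge2\sqrt r$.

By Chernoff's bound and a union bound, the following holds with probability $1-o(1)$ as $r\to\infty$: every $c(x)$ lies in $[\mu/2,4\mu]$, and $S$ misses at least $r/4$ points of $\{1\}\times\mathbb F_r$. In that case at least $r\mu/8$ lines miss $S$, and at most $4\mu$ of them pass through any point. This proves the claim.

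\emph{What the queries reveal.} Fix $i$. Condition on $S$, on the learner's coins, and on $(\Lambda_j,\xi_j)$ for $j\ne i$. This determines the run with $\xi_i=0$, whatever $\Lambda_i$ is. Let $T^0$ be the queried set of that run, and let $A^0$ be its extracted set. If $\Lambda_i$ misses $T^0$, the run with $\xi_i=1$ is identical. The extracted set $A^1$ of the latter run therefore satisfies
\[
|A^1\cap\Lambda_i|\ge w-|\Lambda_i\setminus A^0|-w|\Lambda_i\cap T^0|.
\]
If block $i$ is good, the conditional expectation of the right side is at least
\[
w-\frac{32}r\big(|U_i\setminus A^0|+w|U_i\cap T^0|\big).
\]

Write $A$ and $T$ for the sets of the actual run, and let $E$ be the event $|U\setminus A|\le2\eta N$. Since $|U\setminus Y|=N/r\le\eta N$, inequality \eqref{eq:F2} shows that $E$ has probability at least $0.89$ in every scenario. Let $G_i$ be the event that $E$ holds, block $i$ is good, and $\xi_i=0$. Goodness is independent of $\xi_i$, so $\Pr[G_i]\ge0.44$. The two values of $\xi_i$ are equally likely, and we obtain
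\begin{align*}
\Ex|A\setminus v|
&\ge\sum_i\Ex\Big[\mathbf 1_{G_i}\Big(w-\frac{32}r\big(|U_i\setminus A|+w|U_i\cap T|\big)\Big)\Big]\\
&\ge0.44\,gw-\frac{32}r(2\eta N+wm)
=0.376\,gw-\frac{32wm}r.
\end{align*}
On the other hand, $|A\setminus v|\le gw$ always holds, so \eqref{eq:F1} gives
\[
\Ex|A\setminus v|\le N/k+0.11\,gw\le0.173\,gw.
\]
Comparing the two bounds yields $m\ge gr/160=\Omega(Dk)$.
\end{proof}

\end{document}
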